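# OPTIMAL CONVERGENCE OF REGRESSION ESTIMATORS UNDER AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a regression function $R$ lie in the unit Hölder ball of a given order $\beta>0$ on $\mathbb R^d$, and let the observations be independent with conditional variances at most 1. For every sample size and every design, either fixed or random with known law, the minimax risk is determined up to constant factors. This is done for the uniform deviation on an arbitrary set and for the $L_q(Q)$ deviation with an arbitrary $\sigma$-finite $Q$. The constants depend only on $d$, $\beta$ and $q$. The uniform risk is given by a packing formula. The $L_q(Q)$ risk has the order of the $L_q(Q)$ norm of the pointwise minimax risks, because one prior is least favorable, up to a constant, at all points at once.

As an application, let $\beta>1$, and let the design be i.i.d. with an unknown law $\mu$ that gives mass at least $br^s$ to balls of radius $r\le1$ centered in its support, where $0<s\le d$ and $b$ is a small constant. Over such designs the minimax rate in $L_q(\mu)$ is $n^{-\beta/(2\beta+s)}$ for $q\le(2\beta+s)/(\beta-1)$, and $n^{-(1+s/q)/(2+s)}$ for larger $q$. The uniform rate is $n^{-1/(2+s)}$, however large $\beta$ is.

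## 1. Introduction.

Suppose that a regression function $R$ on $\mathbb R^d$ is to be estimated from independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$. Nearest neighbor estimators ask very little of the distribution of the $X_i$. Devroye (1978) and Cheng (1981) proved their strong uniform consistency for continuous $R$ on the bounded support of an arbitrary design, the latter under a bounded conditional variance. For Lipschitz $R$, a density bounded below and $E|Y|^{2+d}<\infty$, Cheng also obtained the rate $o(n^{(\delta-1)/(2+d)})$, $\delta>0$, away from the boundary. These results raise a general question. How accurately can $R$ be estimated from a given design, and how much does further smoothness help?

The answer will be expressed as follows. Write $\beta=m+\eta$, with $m$ an integer and $0<\eta\le1$. Let $\|f\|_\beta$ be the least $L$ such that $|\partial^\alpha f|\le L$ for $|\alpha|\le m$ and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L|x-y|^\eta$ for $|\alpha|=m$. Let $C^\beta$ be the corresponding space and $\mathcal F$ its unit ball. The *design* is the list of the laws $\mu_i$ of the $X_i$, and we put $\nu=\sum_i\mu_i$. Point masses give a fixed design, and $\nu=n\mu$ for a random sample from $\mu$. With $S(x,r)$ denoting the open Euclidean ball, define for $1\le u\le\infty$

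$$V_u=\Big\{f\in\mathcal F:\int f^2d\nu\le u\Big\},\qquad \omega(x)=\sup_{f\in V_1}f(x),\tag{1.1}$$

$$\omega_u(x,r)=\sup\{f(x):f\in V_u,\ f=0\text{ off }S(x,r)\}.$$

For a nonempty set $B\subset\mathbb R^d$, let

$$\rho(B)=\sup\ \min_{1\le i\le N}\ \omega_{1+\log N}(z_i,r_i).\tag{1.2}$$

The supremum is over all $N\ge1$ and all disjoint balls $S(z_1,r_1),\dots,S(z_N,r_N)$ with $z_i\in B$ and $r_i\le1$.

When $\beta\le1$, $\omega(x)$ is within a factor 2 of $\min\{1,\inf_r[r^\beta+\nu(S(x,r))^{-1/2}]\}$. To see this, average over a ball for the upper bound and use the functions $(t^\beta-|\cdot-x|^\beta)_+$ for the lower bound. This is the familiar error of a nearest neighbor estimator with the best number of neighbors. When $\beta>1$, the arrangement of the design inside a ball matters as well as its mass.

Stone (1980, 1982) found the optimal rates for regular design densities. Gaïffas (2009) treated uniform estimation on the line with densities that may vanish. For $\beta\le1$, conditions on the mass of small balls are used by Kpotufe (2011), Jiang (2019) and Ben-Hamou and Guyader (2023). Again for $\beta\le1$, errors integrated against a law different from the design are studied by Pathak, Ma and Wainwright (2022), Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026). For $\beta>1$, rates governed by an intrinsic dimension are known on smooth manifolds (Bickel and Li 2007) and, in $L_2(\mu)$, on sets of small Minkowski dimension (Nakada and Imaizumi 2020).

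Two earlier theories apply to individual designs without regularity conditions. At a single point, the minimax risk is governed by the modulus (1.1) (Donoho and Liu 1991, Donoho 1994). For ellipsoidal classes and quadratic loss, sharp bounds are given by Pathak, Wainwright and Xiao (2024). Neither yields the global risk over a Hölder ball. Integrating pointwise risks can give the wrong order, as it does for $L_2$-Sobolev balls under the uniform design, because the functions that are hard to estimate at one point may be easy at most others.

We show that for every design and every $\beta$, the uniform minimax risk on $B$ has order $\rho(B)$ and the minimax risk in $L_q(Q)$ has order $\|\omega\|_{L_q(Q)}$. The noise need only have bounded conditional variance. The main step is that at most $\binom{m+d}{d}$ length scales matter at any one point, however irregular the design. We then compute the worst-case rates under the small ball condition of the nearest neighbor literature.

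The use of convex sets of jets and their critical length scales comes from work on Whitney's extension problem by Fefferman (2005), Fefferman and Klartag (2009) and Carruth, Frei-Pearson, Israel and Klartag (2020). None of their theorems is needed below.

## 2. Results.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$ and $\beta$. In particular they do not depend on $n$ or on the design.

**Assumption 1**

(i) The pairs $(X_i,Y_i)$ are independent, and $X_i$ has law $\mu_i$.

(ii) $E(Y_i|X_i)=R(X_i)$, where $R\in\mathcal F$.

(iii) $\mathrm{Var}(Y_i|X_i)\le1$.

In Theorems 1 and 2 the design is given and the estimator may use it. Suprema of risks are over the functions $R$ and the noise laws allowed by Assumption 1. All lower bounds use standard normal noise. If the law of a random design is unknown, both theorems apply conditionally on $X_1,\dots,X_n$.

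Replacing the bounds in (ii) and (iii) by $\|R\|_\beta\le L$ and $\mathrm{Var}(Y_i|X_i)\le\sigma^2$ multiplies the minimax risks by a factor between $\min(L,\sigma)$ and $\max(L,\sigma)$. Our estimators use $\beta$ and these two bounds. Adaptation and computing cost are not considered.

THEOREM 1. *For every design and every nonempty $B\subset\mathbb R^d$, there is an estimator $T_n$ such that, under Assumption 1,*

$$P\{\|T_n-R\|_B>Cy\,\rho(B)\}\le e^{-y},\qquad y\ge1,\tag{2.1}$$

*where $\|f\|_B=\sup_{x\in B}|f(x)|$. Conversely, every estimator $T$ satisfies $\sup P\{\|T-R\|_B\ge\rho(B)/16\}\ge1/4$. Hence*

$$c\,\rho(B)\le\inf_T\sup E\|T-R\|_B\le C\rho(B).$$

COROLLARY 1. *Let Assumption 1 hold for an infinite sequence with $\mu_i=\mu$ known, and let $\rho_n$ be the value of (1.2) for $\nu=n\mu$. There are estimators with $\|T_n-R\|_B=O(\rho_n\log\log n)$ with probability 1.*

For integrated errors, one estimator and one prior serve for all $q$ and $Q$.

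THEOREM 2. *For every design there are an estimator $T_n$ and a prior $\pi$ on $\mathcal F$ with the following properties at every $x\in\mathbb R^d$.*

(i) *Under Assumption 1, $(E|T_n(x)-R(x)|^q)^{1/q}\le Cq\,\omega(x)$ for $1\le q<\infty$.*

(ii) *If $R$ is drawn from $\pi$ and the noise is standard normal, every estimator $T$ has $E|T(x)-R(x)|\ge c\,\omega(x)$.*

*Consequently, for every $\sigma$-finite Borel measure $Q$ and $1\le q<\infty$,*

$$c\,\|\omega\|_{L_q(Q)}\le\inf_T\sup\Big(E\int|T-R|^q\,dQ\Big)^{1/q}\le Cq\,\|\omega\|_{L_q(Q)}.\tag{2.2}$$

No relation between $Q$ and the design is assumed. Thus (2.2) gives the minimax rate under covariate shift for every known source law, every target law and every order of smoothness. It also shows that knowing the target law can improve the risk by at most a constant factor.

Theorems 1 and 2 also hold for a derivative $\partial^\alpha R$ with $|\alpha|\le m$. One replaces $f(x)$ by $\partial^\alpha f(x)$ in the definitions of $\omega$ and $\omega_u$, and $p_0$ by $p_\alpha$ in the proofs.

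The following example shows that local linear fitting need not attain $\omega(x)$, even with the best bandwidth.

EXAMPLE. Let $d=\beta=2$, $n=5N$ with $N\ge3$, and $t=N^{-1/6}$. Take $N$ observations at each of the sites $(0,0)$, $(\pm t/2,0)$, $(t,0)$ and $(t,t^2)$, and let $x=(0,t^2)$. Every $f\in\mathcal F$ satisfies

$$|f(x)-f(0,0)-f(t,t^2)+f(t,0)|\le t^3,$$

so $\omega(x)\le4N^{-1/2}$.

Now fit a plane by least squares, with weights that are a nonincreasing function of the distance from $x$. If $(t,t^2)$ has weight zero, only data on the first axis are used, and the maximal error is at least $ct^2$. Otherwise the fitted value at $x$ is the mean response at $(t,t^2)$ minus $t$ times the weighted slope of the data on the axis. In this slope, the mean response at $(-t/2,0)$ has a coefficient of modulus at least $1/(3t)$. A bump of height $ct^2$ and radius $t/4$ at that site therefore causes a bias of at least $ct^2/3$. In both cases the maximal error is at least $cn^{-1/3}$, whereas $Cn^{-1/2}$ is attainable.

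We next evaluate the rates under the usual condition for bounding nearest neighbor distances.

**Assumption 2**

The $X_i$ have a common law $\mu$ with support $B$, and $\mu(S(x,r))\ge br^s$ for all $x\in B$ and $0<r\le1$.

By the *$q$-risk* we mean $(E\int|T-R|^qd\mu)^{1/q}$ if $q<\infty$, and $E\|T-R\|_B$ if $q=\infty$. For $\beta>1$ put

$$q^*=\frac{2\beta+s}{\beta-1},\qquad 
\psi_n=\begin{cases}n^{-\beta/(2\beta+s)},&1\le q\le q^*,\\[2pt] n^{-(1+s/q)/(2+s)},&q^*\le q\le\infty.\end{cases}$$

The two expressions agree at $q=q^*$.

THEOREM 3. *Let $\beta>1$, $0<s\le d$ and $1\le q\le\infty$. The constants here may also depend on $s$, $b$ and $q$.*

(i) *There is an estimator, not depending on $\mu$, $s$ or $b$, whose $q$-risk is at most $C\psi_n$ under Assumptions 1 and 2.*

(ii) *Suppose that $b$ is small enough in terms of $d$ and $s$. For each $n$ there is a $\mu$ satisfying Assumption 2 under which every estimator, even one that knows $\mu$, has maximal $q$-risk at least $c\psi_n$. If $s\le d-1$, this $\mu$ can be chosen so that also $\mu(S(x,r))\le Cr^s$ for all $x$ and $r$.*

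COROLLARY 2. *Let $\beta>1$ and $0<s\le d$, and let Assumptions 1 and 2 hold for an infinite sequence. There are estimators, not depending on $\mu$, $s$ or $b$, with $\|T_n-R\|_B=O(n^{-1/(2+s)}\log\log n)$ with probability 1.*

So Stone's rate, with $s$ in place of $d$, holds over the designs of Assumption 2 exactly when $q\le q^*$. For the uniform deviation, no order of smoothness improves on the Lipschitz exponent $1/(2+s)$, which for $s=d$ is the exponent in Cheng (1981). The least favorable design depends on $n$. For an integer $s<d$ it can be carried by a Lipschitz surface.

## 3. Proofs.

Let $D=\binom{m+d}{d}$. The *jet* of $f$ at $x$ is $J_xf=(\partial^\alpha f(x))_{|\alpha|\le m}\in\mathbb R^D$. For $p\in\mathbb R^D$ and $r>0$ put

$$|p|_r=\Big(\sum_\alpha p_\alpha^2\,r^{2|\alpha|-2\beta}\Big)^{1/2}.$$

This norm decreases in $r$, and

$$\theta^{-\eta}|p|_r\le|p|_{\theta r}\le\theta^{-\beta}|p|_r,\qquad0<\theta\le1.\tag{3.1}$$

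Taylor's formula gives a constant $C_0\ge1$ such that

$$|J_yf|_r\le C_0(|J_xf|_r+\|f\|_\beta)\qquad\text{if }|x-y|\le r.\tag{3.2}$$

If $f\in\mathcal F$ vanishes off a ball of radius $t$, its jets vanish on the boundary. Hence by (3.2)

$$|\partial^\alpha f|\le Ct^{\beta-|\alpha|}\quad\text{everywhere, for }|\alpha|\le m.\tag{3.3}$$

The sets $V_u$ are convex and symmetric, and they increase with $u$. Also $V_{2u}\subset\sqrt2\,V_u$, $V_1\supset n^{-1/2}\mathcal F$, and $V_u=\mathcal F$ for $u\ge n$. The set $\{J_xf:f\in V_u\}$ has nonempty interior and is compact by the Arzelà–Ascoli theorem. It is therefore the unit ball of a norm $\|\cdot\|_{x,u}$ on $\mathbb R^D$. Let

$$h_u(x,r)=\max\{p_0:\|p\|_{x,u}\le1,\ |p|_r\le1\}.$$

This function is nondecreasing in $u$ and in $r$, and

$$h_{2u}(x,r)\le\sqrt2\,h_u(x,r),\qquad h_u(x,r)\le\theta^{-\beta}h_u(x,\theta r)\quad(0<\theta\le1).\tag{3.4}$$

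LEMMA 1. *For $r\le1$, $h_u(x,r)\le C\omega_u(x,r)$.*

PROOF. Let $f\in V_u$ with $|J_xf|_r\le1$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $S(0,1)$ and equal to 1 near 0. Put $g=f\,\chi((\cdot-x)/r)$.

On $S(x,r)$, (3.2) bounds $|\partial^\alpha f|$ by $Cr^{\beta-|\alpha|}$. The $\eta$-Hölder constant of $\partial^\alpha f$ there is thus at most $Cr^{m-|\alpha|}$. Leibniz's rule gives $\|g\|_\beta\le C$. Since $|g|\le|f|$, we have $g\in CV_u$. Finally, $g$ equals $f$ near $x$ and vanishes off $S(x,r)$. □

Put $M=2C_0\sqrt D$. For $1\le j\le D$, define the *critical radius* $r_j(x,u)$ as the largest $r$ for which some $j$-dimensional subspace $E\subset\mathbb R^D$ satisfies

$$|p|_r\ge M\|p\|_{x,u}\qquad\text{for all }p\in E.\tag{3.5}$$

We have $D^{-1/2}|p|_1\le\|p\|_{x,u}\le C\sqrt n\,|p|_1$. By (3.1) and compactness of the set of subspaces, the largest $r$ exists, and

$$cn^{-1/(2\eta)}\le r_D(x,u)\le\dots\le r_1(x,u)<1.\tag{3.6}$$

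The radii are nondecreasing in $u$, and $r_j(x,2u)\le2^{1/(2\eta)}r_j(x,u)$ by (3.1). Set

$$H_j(x,u)=h_u(x,r_j(x,u)),\qquad H_{D+1}=0.$$

Then $H_1\ge\dots\ge H_{D+1}$, and

$$H_j(x,2u)\le CH_j(x,u),\qquad\sup_{f\in V_u}f(x)\le MH_1(x,u).\tag{3.7}$$

The first inequality follows from (3.4). The second holds because maximality of $r_1$ gives $|p|_{r_1}\le M\|p\|_{x,u}$ for every $p$.

LEMMA 2. *Let $\kappa=M^{-1/\eta}$. If $|x-y|\le r_j(x,u)$, then $r_j(y,u)\ge\kappa\,r_j(x,u)$.*

PROOF. Put $r=r_j(x,u)$ and take $E$ as in (3.5). Let $e_1,\dots,e_j$ be a basis of $E$ that is orthonormal for $|\cdot|_r$. There are $f_i\in V_u$ with $J_xf_i=Me_i$. For $a\in\mathbb R^j$, the function $f_a=\sum a_if_i$ belongs to $\sqrt D\,|a|\,V_u$. By (3.2),

$$M|a|=|J_xf_a|_r\le C_0(|J_yf_a|_r+\sqrt D\,|a|).$$

Hence $|J_yf_a|_r\ge\sqrt D\,|a|\ge\|J_yf_a\|_{y,u}$. The jets $J_yf_a$ therefore form a $j$-dimensional subspace. On it, $|p|_{\kappa r}\ge M\|p\|_{y,u}$ by (3.1). □

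LEMMA 3. *Fix $j$ and $u$, write $r(x)=r_j(x,u)$, and let $\gamma=\kappa^2/8$. Every $A\subset\mathbb R^d$ has a countable subset $Z$ with the following properties.*

(a) *The balls $S(z,\gamma r(z))$, $z\in Z$, are disjoint.*

(b) *For each $x\in A$ there is $z\in Z$ with $\kappa\le r(x)/r(z)\le1/\kappa$ and $|x-z|\le(\kappa/4)\min\{r(x),r(z)\}$.*

(c) *No point lies in more than $C$ of the balls $S(z,\kappa r(z))$, $z\in Z$.*

PROOF. Take $Z$ maximal subject to (a). For $x\in A$ there is then $z\in Z$ with $|x-z|\le2\gamma\max\{r(x),r(z)\}$. Lemma 2 shows that the smaller of the two radii is at least $\kappa$ times the larger. This gives (b).

If $y\in S(z,\kappa r(z))$, Lemma 2 gives $r(y)\ge\kappa r(z)>|y-z|$. A second application gives $r(z)\ge\kappa r(y)$. All such $z$ are therefore centers of disjoint balls of radius $\gamma\kappa r(y)$, and they lie in $S(y,r(y))$. Comparing volumes gives (c). □

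The next lemma is the central one. It says that the scales between two consecutive critical radii contribute nothing new.

LEMMA 4. *If $1\le u\le v\le\infty$, $1\le j\le D$ and $0<\theta\le2^{-1/\eta}$, then*

$$h_v(x,\theta r_j(x,u))\le4M\theta^\eta H_j(x,u)+3MH_{j+1}(x,v).$$

PROOF. We drop $x$ from the norms. Put $r=r_j(x,u)$ and, if $j<D$, $r'=r_{j+1}(x,v)$. If $j<D$ and $r'\ge\theta r$, the claim follows from monotonicity of $h_v$. So assume that $j=D$ or $r'<\theta r$. Take $E$ as in (3.5), and let $\|p\|_v\le1$ and $|p|_{\theta r}\le1$.

We claim that $p=p'+p''$, where $p'\in E$ and either $p''=0$ or

$$|p''|_{r'}\le M\|p''\|_v.\tag{3.8}$$

If $p\in E$, as is always the case for $j=D$, take $p''=0$. Otherwise $E+\mathbb Rp$ has dimension $j+1$. For each $t>r'$ it contains a vector $w$ with $\|w\|_v=1$ and $|w|_t<M$. Letting $t\downarrow r'$, we obtain a nonzero vector of $E+\mathbb Rp$ satisfying (3.8). This vector is not in $E$, since every nonzero $w\in E$ has

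$$|w|_{r'}>|w|_r\ge M\|w\|_u\ge M\|w\|_v.$$

A multiple of it therefore has the form $p-p'$ with $p'\in E$. This proves the claim.

In either case,

$$|p''|_{\theta r}\le M\|p''\|_v\le M+M\|p'\|_u\le M+|p'|_r.$$

By (3.1),

$$|p'|_r\le\theta^\eta|p'|_{\theta r}\le\theta^\eta(1+M+|p'|_r).$$

As $\theta^\eta\le1/2$, it follows that $|p'|_r\le4M\theta^\eta$ and $\|p'\|_u\le4\theta^\eta\le2$. Thus $|p'_0|\le4M\theta^\eta H_j(x,u)$. Also $\|p''\|_v\le3$. If $p''\ne0$, (3.8) then gives $|p''|_{r'}\le3M$, so that $|p''_0|\le3MH_{j+1}(x,v)$. □

For a bounded linear functional $\ell$ on $C^\beta$, put $\|\ell\|_u^*=\sup_{f\in V_u}\ell(f)$. This norm is nondecreasing in $u$. The following lemma combines the duality of Donoho (1994) with a truncated mean, as in Bubeck, Cesa-Bianchi and Lugosi (2013).

LEMMA 5. *For each such $\ell$ and each $1\le u<\infty$ there is an estimator $\hat\ell$ such that, under Assumption 1,*

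$$P\{|\hat\ell-\ell(R)|>8y\|\ell\|_u^*\}\le2e^{-yu},\qquad y\ge1.$$

*For a fixed design, the bound remains true if (ii) and (iii) of Assumption 1 are replaced by $R\in\mathcal F$, $|EY_i-R(X_i)|\le n^{-1/2}$ and $EY_i^2\le2$.*

PROOF. Let $\lambda=\|\ell\|_u^*$, which we may take to be positive, and write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. The set $V_u$ is the unit ball of $\max\{\|f\|_\beta,u^{-1/2}\|f\|_\nu\}$. Embed $C^\beta$ diagonally in $C^\beta\times L_2(\nu)$ and apply the Hahn–Banach theorem. This gives $w\in L_2(\nu)$ with

$$\sup_{f\in\mathcal F}\Big|\ell(f)-\int wf\,d\nu\Big|+\sqrt u\,\|w\|_\nu\le\lambda.$$

Let $\hat\ell$ be the sum of the variables $w(X_i)Y_i$, each clipped to $[-\lambda/u,\lambda/u]$.

Since $E(Y_i^2|X_i)\le2$, the second moments of these variables sum to at most $2\lambda^2/u$. The unclipped sum has bias at most $\lambda$, and clipping adds at most $(2\lambda^2/u)/(\lambda/u)=2\lambda$. Perturbing the means as in the last assertion adds at most $\|w\|_\nu\le\lambda$. By Bernstein's inequality,

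$$|\hat\ell-E\hat\ell|\le2\lambda\sqrt y+\tfrac43\lambda y$$

with probability at least $1-2e^{-yu}$. Adding these bounds proves the lemma. □

PROOF OF THEOREM 1. Write $\rho=\rho(B)$. A single bump shows that $cn^{-1/2}\le\rho\le1$. The upper bound is a chaining argument in which every chain has at most $D$ links.

*Step 1: small sets of centers.* By (3.4) and Lemma 1, there is a constant $C_1$ with

$$H_j(x,u)\le C_1\,\omega_u(x,\gamma r_j(x,u)).$$

For $u\in U=\{1,2,4,\dots\}$ let

$$B_{j,u}=\{x\in B:H_j(x,u)>C_1\rho\},$$

and let $Z_{j,u}\subset B_{j,u}$ be given by Lemma 3. Its points are centers of disjoint balls for which $\omega_u>\rho$. By (1.2), it can contain $N\ge1$ points only if $1+\log N<u$. Thus $Z_{j,u}$ has at most $e^u$ points, and $B_{j,1}$ is empty.

Let $Z_u$ be the union of the $Z_{j,v}$ over all $j$ and all $v\in U$ with $v\le u$. It has at most $2De^u$ points.

*Step 2: decomposing the evaluation at $x$.* Fix $x\in B$. Let $u_j$ be the least $u\in U$ with $x\in B_{j,u}$, with $u_j=\infty$ if there is none, and put $u_{D+1}=\infty$. Then $2\le u_1\le\dots\le u_{D+1}$, and

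$$H_j(x,u_j)\le C\rho\qquad\text{for all }j.\tag{3.9}$$

For finite $u_j$ this follows from minimality and (3.7). For infinite $u_j$ it follows from $V_u=V_\infty$ for $u\ge n$.

Let $k$ be the number of finite $u_j$. For $j\le k$, Lemma 3(b) provides $z_j\in Z_{j,u_j}$ with $|x-z_j|\le r_j(x,u_j)$. Suppose that $f\in V_{u_{j+1}}$ and $J_{z_j}f=0$. Using in turn (3.2), (3.4), Lemma 4 with $\theta=2^{-1/\eta}$, and (3.9), we get

$$|f(x)|\le C_0\,h_{u_{j+1}}(x,r_j(x,u_j))\le C\{H_j(x,u_j)+H_{j+1}(x,u_{j+1})\}\le C\rho.$$

Write $\delta_xf=f(x)$. By the Hahn–Banach theorem, the restriction of $\delta_x$ to the kernel of $J_{z_j}$ has an extension to $C^\beta$ whose norm $\|\cdot\|^*_{u_{j+1}}$ is at most $C\rho$. Call this extension $\delta_x-\ell_j$. Then $\ell_j$ vanishes on the kernel, so $\ell_j(f)$ is a linear function of $J_{z_j}f$.

Put $\ell_0=0$. By (3.7) and (3.9), $\|\delta_x-\ell_0\|^*_{u_1}\le C\rho$ as well. Since $u_j\le u_{j+1}$ and $u_{k+1}=\infty$, we conclude that

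$$\|\ell_j-\ell_{j-1}\|^*_{u_j}\le C\rho\quad(1\le j\le k),\qquad|R(x)-\ell_k(R)|\le C\rho.\tag{3.10}$$

Moreover, $\ell_j-\ell_{j-1}$ depends only on the jets at one or two points of $Z_{u_j}$.

*Step 3: estimation.* For $u\in U$ and $z,z'\in Z_u$, consider the space of linear functions of $(J_zf,J_{z'}f)$ with the norm $\|\cdot\|^*_u$. Its dimension is at most $2D$. By Auerbach's lemma it has a basis of unit vectors in which the coordinates of any $\ell$ are at most $\|\ell\|_u^*$ in modulus. Estimate every basis functional by Lemma 5 at level $u$. For $y\ge3$, the probability that any of these estimates errs by more than $8y$ is at most

$$\sum_{u\in U}2D\,(2De^u)^2\,2e^{-yu}\le Ce^{-y}.$$

Expand each $\ell_j-\ell_{j-1}$ in its basis at level $u_j$, substitute the estimates, and sum over $j\le k$. Call the result $T_n(x)$. Outside the exceptional event, (3.10) gives $|T_n(x)-R(x)|\le Cy\rho$ for all $x\in B$ at once. Enlarging $C$ yields (2.1).

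For measurability, partition $\mathbb R^d$ into congruent cubes on which every $f\in\mathcal F$ varies by at most $n^{-1/2}$. In each cube meeting $B$, choose one point of $B$ and use its estimate throughout the cube. Put $T_n=0$ on the other cubes. This adds at most $C\rho$ to the error.

*Step 4: the lower bound.* By (1.2) there are disjoint balls $S(z_i,r_i)$, $i\le N$, centered in $B$, and functions $f_i\in V_{1+\log N}$ vanishing off them, with $f_i(z_i)\ge\rho/2$. Any two of the $2N+1$ functions $0,\pm f_i/4$ differ by at least $\rho/8$ at some $z_i$.

With standard normal noise, the Kullback–Leibler divergence between the laws of the sample under $f$ and $g$ is $\frac12\int(f-g)^2d\nu$. The divergences from $g=0$ are therefore at most

$$\frac{1+\log N}{32}\le\frac{\log(2N+1)}{16}.$$

By Fano's inequality, any estimator has error at least $\rho/16$ with probability at least $1-\frac1{16}-\frac{\log2}{\log3}>\frac14$ under one of these functions. □

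PROOF OF COROLLARY 1. For $2^k\le n<2^{k+1}$, use the estimator based on the first $2^k$ pairs. The inclusion $V_{2u}\subset\sqrt2\,V_u$ gives $\rho_{2^k}\le\sqrt2\,\rho_n$. Apply (2.1) with $y=2\log k$ and the Borel–Cantelli lemma. □

For Theorem 2 we construct one family of functions, with bounded overlap, that nearly attains the supremum in (1.1) at every point.

LEMMA 6. *There are countably many functions $\varphi_k\in V_1$, and balls $S(z_k,t_k)$ with $t_k\le1$ and $\inf_kt_k>0$, such that*

(a) *$\varphi_k$ vanishes off $S(z_k,t_k)$;*

(b) *each point lies in $S(z_k,2t_k)$ for at most $K=K(d,\beta)$ indices $k$;*

(c) *$\omega(x)\le C\max_k|\varphi_k(x)|$ for every $x\in\mathbb R^d$.*

PROOF. Take $u=1$ and drop it from the notation. Let $\theta\le2^{-1/\eta}$ be a constant to be chosen. For each $j$, let $Z^j$ be given by Lemma 3 with $A=\mathbb R^d$. For $z\in Z^j$ put $t=\kappa r_j(z)/2$, and let $W$ be the set of $f\in V_1$ that vanish off $S(z,t)$.

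By (3.3) and the Arzelà–Ascoli theorem, the rescaled functions $t^{-\beta}f(z+t\,\cdot)$, $f\in W$, lie in a compact subset of $C^m$ that depends only on $d$ and $\beta$. Hence $W$ has a subset $W'$, of size bounded in terms of $d$, $\beta$ and $\theta$, with this property: for each $f\in W$ there is $\varphi\in W'$ with

$$|J_x(f-\varphi)|_t\le\theta^\beta\qquad\text{for all }x.\tag{3.11}$$

Let the $\varphi_k$ be the members of all the sets $W'$, each with its ball $S(z,t)$. Then (a) holds, (b) follows from Lemma 3(c), and the bounds on $t_k$ follow from (3.6).

To prove (c), fix $x$ and $j$, put $r=r_j(x)$, and choose $z\in Z^j$ by Lemma 3(b). Then $\kappa^2r/2\le t\le r$ and $S(x,t/2)\subset S(z,t)$. By (3.4) and Lemma 1, some $f\in W$ has $f(x)\ge c_1H_j(x)$, where $c_1$ does not depend on $\theta$.

Choose $\varphi$ by (3.11). The function $g=(f-\varphi)/2$ belongs to $V_1$, and $|J_xg|_{\theta r}\le\theta^{-\beta}|J_xg|_t\le1$. Lemma 4 with $u=v=1$ now gives

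$$c_1H_j(x)\le|\varphi(x)|+2h(x,\theta r)\le|\varphi(x)|+8M\theta^\eta H_j(x)+6MH_{j+1}(x).$$

Fix $\theta$ so that $8M\theta^\eta\le c_1/2$. Then

$$H_j(x)\le C\Big\{\max_k|\varphi_k(x)|+H_{j+1}(x)\Big\}.$$

Since $H_{D+1}=0$, iteration gives $H_1(x)\le C\max_k|\varphi_k(x)|$. Now (c) follows from (3.7). □

PROOF OF THEOREM 2. For (i), apply Lemma 5 to $\delta_x$ with $u=1$ and integrate the tail bound. The estimator is made measurable in $x$ with the cubes used above. This is harmless, because $\omega\ge n^{-1/2}$ and $\omega$ varies by at most $n^{-1/2}$ on each cube.

For (ii), let $\pi$ be the law of

$$R=\frac1{2K}\sum_k\varepsilon_k\varphi_k,$$

where the $\varepsilon_k$ are independent symmetric signs. The sum is locally finite. At any two given points, at most $2K$ of its terms have a nonzero jet. Hence $R\in\mathcal F$.

Fix $x$ and $k$, and condition on all signs except $\varepsilon_k$. The two remaining regression functions differ by $\varphi_k/K$. The divergence between the corresponding laws is at most $1/2$, so by Pinsker's inequality their total variation distance is at most $1/2$. The two-point bound gives

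$$E|T(x)-R(x)|\ge\frac{|\varphi_k(x)|}{4K}.$$

Maximize over $k$ and use Lemma 6(c). Finally, (2.2) follows from (i), (ii), Jensen's inequality and Tonelli's theorem. □

We turn to Theorem 3. From here on $\beta>1$, constants may also depend on $s$, $b$ and $q$, and $a_n=n^{-1/(2+s)}$.

LEMMA 7. *Suppose that $\nu$ is concentrated on a set $A$, and that $\nu(S(x,r))\ge c\,nr^s$ for $x\in A$ and $a_n\le r\le1$. Then*

$$\rho(A)\le Ca_n,\qquad\frac1n\int\omega^q\,d\nu\le C\psi_n^q\quad(1\le q<\infty).$$

PROOF. We first show that if $f\in V_u$ vanishes off a ball of radius $t\le1$, then

$$\|f\|_A\le C\big(u\,t^{(\beta-1)s}/n\big)^{1/(2+s)}.\tag{3.12}$$

Put $r=(u\,t^{2-2\beta}/n)^{1/(2+s)}$. Then $r\ge a_n$, and the right side of (3.12) is $Ct^{\beta-1}r$. By (3.3), $|f|\le Ct^\beta$, which settles the case $r>1$. Also by (3.3), $f$ has Lipschitz constant at most $Ct^{\beta-1}$. For $r\le1$ and $x\in A$, averaging over $S(x,r)$ gives

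$$|f(x)|\le Ct^{\beta-1}r+\{u/\nu(S(x,r))\}^{1/2}\le Ct^{\beta-1}r.$$

This proves (3.12).

Among $N$ disjoint balls centered in $A$, one has mass at most $n/N$. Its radius $t$ satisfies either $t<a_n$ or $t^s\le C/N$. In the first case, (3.3) bounds $\omega_{1+\log N}$ for that ball by $Ca_n$. In the second, (3.12) bounds it by

$$Ca_n\{(1+\log N)N^{1-\beta}\}^{1/(2+s)}\le Ca_n.$$

Hence $\rho(A)\le Ca_n$.

For the integral, Jensen's inequality reduces the claim to $q\ge q^*$. In this range $(\beta-1)(q-2)\ge2+s$. Put $t_*=n^{-1/(2\beta+s)}\ge a_n$, and take the functions $\varphi_k$ of Lemma 6. Those with $t_k\le t_*$ are bounded by $Ct_*^\beta$.

Let $I$ be the set of the remaining indices for which $S(z_k,t_k)$ meets $A$. For $k\in I$, the ball $S(z_k,2t_k)$ contains a ball of radius $t_k$ centered in $A$, so its mass is at least $cnt_k^s$. Lemma 6(b) therefore gives $\sum_{k\in I}t_k^s\le C$. By (3.12),

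$$\int|\varphi_k|^qd\nu\le\|\varphi_k\|_A^{q-2}\le Ca_n^{q-2}\,t_k^{s(\beta-1)(q-2)/(2+s)}\le Ca_n^{q-2}\,t_k^s.$$

Lemma 6(c) now yields

$$\frac1n\int\omega^qd\nu\le Ct_*^{\beta q}+Ca_n^{q-2}/n=Ct_*^{\beta q}+Ca_n^{q+s}\le C\psi_n^q.\qquad\square$$

PROOF OF THEOREM 3. (i) Let $\nu_n$ put a unit mass at each $X_i$. Let $G_n$ be the event that

$$\nu_n(S(x,r))\ge\tfrac12\,4^{-s}\,b\,nr^s\qquad\text{for all }x\in B,\ a_n/2\le r\le1.$$

By Assumption 2, $B$ has an $a_n/4$-net of at most $Ca_n^{-s}$ points of $B$. Apply the binomial Chernoff bound to the balls of radii $2^ka_n/4\le1$, $k\ge0$, about these points. Every $S(x,r)$ above contains one such ball of radius at least $r/4$. Hence

$$P(G_n^c)\le Ca_n^{-s}\log(en)\exp(-cn^{2/(2+s)}),\tag{3.13}$$

which decreases faster than any power of $n$.

We use the estimators for a fixed design, conditionally on the $X_i$. To make them measurable in the design, round each $X_i$ to a lattice point $X_i'$ within distance $1/(4d\sqrt n)$. Construct the estimators for the rounded design $\nu_n'$, of which there are only countably many. Every $f\in\mathcal F$ has $|f(X_i)-f(X_i')|\le n^{-1/2}$. By the last assertion of Lemma 5, the upper bounds of Theorems 1 and 2 hold conditionally, with $\rho$ and $\omega$ computed from $\nu_n'$.

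Let $q<\infty$, and write $\omega^\nu$ to show the design in (1.1). Since $\|f\|_{\nu_n}\le\|f\|_{\nu_n'}+1$ on $\mathcal F$, we have $\omega^{\nu_n'}\le2\omega^{\nu_n}$. Let $X_{n+1}$ be a further independent point with law $\mu$. Since $|f|\le1$ on $\mathcal F$, we also have $\omega^{\nu_n}\le\sqrt2\,\omega^{\nu_{n+1}}$. Theorem 2(i) and exchangeability give

$$E\int|T_n-R|^qd\mu\le C\,E\big[\omega^{\nu_{n+1}}(X_{n+1})^q\big]=C\,E\Big[\frac1{n+1}\int(\omega^{\nu_{n+1}})^q\,d\nu_{n+1}\Big].$$

On $G_{n+1}$ apply Lemma 7 with $A=B$. On its complement use $\omega\le1$ and (3.13). The right side is then at most $C\psi_n^q$.

For $q=\infty$, apply Theorem 1 on $A=\{X_1',\dots,X_n'\}$. Extend the estimate to $\mathbb R^d$ by using its value at the nearest point of $A$, as in the simplified estimator of Devroye (1978). Rounding moves points by at most $a_n/4$. So on $G_n$, the pair $\nu_n'$, $A$ satisfies the hypothesis of Lemma 7, and each point of $B$ is within $a_n$ of $A$. As $R$ is Lipschitz, on $G_n$ we have

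$$P\{\|T_n-R\|_B>Cy\,a_n\mid X_1,\dots,X_n\}\le e^{-y},\qquad y\ge1.\tag{3.14}$$

Off $G_n$ the conditional risk is at most $C$, because $\rho(A)\le1$ and $|R|\le1$. With (3.13), this proves (i).

(ii) For an integer $k\ge s$, there is a probability measure $\lambda_k$ on $\mathbb R^k$, with 0 in its support, such that $cr^s\le\lambda_k(S(x,r))\le Cr^s$ for $x$ in the support and $r\le1$. One may take a product of Cantor measures of dimension $s/k$, or Lebesgue measure on the unit cube if $s=k$.

For $q\le q^*$ take $\mu=\lambda_d$. A bump of radius $t_*=n^{-1/(2\beta+s)}$ and height $ct_*^\beta$, centered at any point of $B$, belongs to $V_1$ for $\nu=n\mu$. So $\omega\ge c\psi_n$ on $B$, and (2.2) applies.

For $q>q^*$ and $s\le d-1$, let $\mu$ be the image of $\lambda_{d-1}$ under the map

$$y\mapsto\big(y,(a_n-|y|)_+\big).$$

This map changes distances by a factor between 1 and $\sqrt2$, so both bounds on the mass of balls persist. For $q>q^*$ and $s>d-1$, put mass $a_n^s/2$ at $(0,\dots,0,a_n)$ and the remaining mass at the origin. This measure satisfies Assumption 2 with $b=1/2$.

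In both cases let $f(x)=c\,x_d\,\chi(x)$, where $\chi$ is a fixed smooth function of compact support that equals 1 on $S(0,2)$. Then

$$n\int f^2d\mu\le Cc^2\,na_n^{2+s}=Cc^2,$$

so $f\in V_1$ when $c$ is small. Moreover $f\ge ca_n/2$ on a subset of $B$ whose measure is at least a constant times $a_n^s$. Hence $\|\omega\|_{L_q(\mu)}\ge ca_n^{1+s/q}=c\psi_n$. For $q<\infty$ apply (2.2). For $q=\infty$ apply Theorem 2(ii) at a point of that subset. □

PROOF OF COROLLARY 2. Use the first $2^k$ pairs when $2^k\le n<2^{k+1}$. Apply (3.13), (3.14) with $y=2\log k$, and the Borel–Cantelli lemma. □
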